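# Tight Rates for the Randomly Quantized Distributed Subgradient Method When Only the Global Objective Is Convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence theorems for the distributed subgradient method with random quantization are sometimes stated for a convex global objective, although their proofs use convexity of every local function. We determine what remains true when the local functions are only Lipschitz and weakly convex. Consider deterministic schedules in which the subgradient stepsize is nonincreasing and at most a constant times the mixing stepsize. For a bounded feasible set, fixed dimension and fixed spectral gap, the best error guarantee that is uniform in the number of agents has order $\max\{T^{-1/3},(\Delta^2/T)^{1/7}\}$. Here $T$ is the number of iterations and $\Delta\le1$ is the quantization interval. The lower bound uses a three-dimensional instance depending on $T$ and, if $\Delta>0$, polynomially many agents. It holds for all averaging weights and all other output rules. A nonmonotone schedule attains $T^{-1/6}$. With two agents and fixed $\Delta>0$, the usual power-law stepsizes cannot beat $T^{-1/6}$. Without smoothness or a diameter bound, we also obtain the tight rate $\max\{T^{-1/2},(\Delta^2/T)^{1/4}\}$ for the squared gradient of the Moreau envelope, for the same monotone schedules and uniformly in the number of agents.

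**Index Terms.** Distributed optimization, lower bounds, random quantization, weak convexity.

## I. Introduction

In distributed optimization, a network of agents minimizes the average $f$ of local functions $f_1,\dots,f_N$ by exchanging messages with neighbors. When bandwidth is scarce, each agent can round its estimate at random before sending it. Doan, Maguluri and Romberg [2] analyzed a subgradient method of this type with two stepsizes, $\alpha_k$ for the subgradient and $\beta_k$ for mixing. They proved the rate $T^{-1/4}\ln T$ for convex $f_i$. Xia, Du and Ren [1] added general time-averaging weights, named the method GDSRQ, and extended the analysis to weakly convex functions.

The convex results of [1] are stated under convexity of $f$, but their proofs apply the subgradient inequality to each $f_i$. This article studies the case between the two halves of [1]: $f$ is convex and the $f_i$ are weakly convex. A centralized method sees an ordinary convex problem. The agents, however, evaluate subgradients at different points, so the nonconvex parts of the $f_i$ need not cancel. We show that a disagreement of size $\delta$ can create a barrier of slope $\sqrt\delta$, and that rounding noise alone can keep this barrier in place.

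### A. Main Contributions

Call a deterministic schedule *monotone* if $\alpha_k$ is nonincreasing and $\alpha_k/\beta_k$ is bounded by a fixed constant. The sequence $\beta_k$ is otherwise arbitrary.

**Convex Cases.** On bounded sets, the optimal guarantee for monotone schedules, uniformly in $N$, has order $\max\{T^{-1/3},(\Delta^2/T)^{1/7}\}$ (Theorems 1 and 2). Constant stepsizes with uniform weights attain it. Dropping monotonicity gives $T^{-1/6}$ (Proposition 1), which is strictly faster for fixed $\Delta>0$. The exponent $1/4$ is also lost on a fixed network: with two agents, power-law stepsizes in the range (6) have worst-case error at least of order $T^{-1/6}$ (Theorem 3).

**Weakly-Convex Cases.** The bound of [1, Theorem 2] on the squared gradient of the Moreau envelope assumes Lipschitz gradients and has exponent $1/4$ at best. We prove the rate $\max\{T^{-1/2},(\Delta^2/T)^{1/4}\}$ without smoothness or a diameter bound. In this class, monotone schedules cannot improve it uniformly in $N$ (Theorem 4).

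All lower bounds are worst-case statements whose instances depend on $T$. They do not apply to classes with a fixed smoothness constant. We do not determine the exact exponent for fixed $N$ and $\Delta>0$, or for unrestricted schedules.

### B. Related Works

The distributed subgradient method is due to Nedić and Ozdaglar [3]. For smooth strongly convex problems, quantized or noisy mixing is analyzed in [4], [5], [7]. Shrinking the quantization interval over time recovers the unquantized rates [6]; our grid is fixed. Asymptotic convergence with compression for nonsmooth definable functions is proved in [8].

The Moreau envelope analysis of subgradient methods comes from Davis and Drusvyatskiy [9] and was extended to networks in [10]. Our upper bounds adapt that argument. For convex $f$, converting the stationarity bounds of [10] and [1] into function values gives exponents $1/4$ with exact messages and $1/8$ with quantized ones. Theorem 1 improves these to $1/3$ and $1/7$. Convex sums of *smooth* nonconvex functions are studied in [11], [12].

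The lower bounds of [15] concern convex local functions and exact messages. Olshevsky [13] showed by an example that disagreement slows the unquantized method for a particular stepsize. Lu and De Sa [14] placed a minimizer at the midpoint of a quantization cell to make naive quantization fail, and we also use that midpoint. Proposition 1 combines repeated consensus steps [16] with decreasing-gain quantized averaging [17]. We know of no earlier matching bounds for the class considered here.

## II. Preliminaries

### A. Notations and Definitions

A bar denotes an average over agents, and $t_+=\max\{t,0\}$. A function $h$ is *$\rho$-weakly convex* if $h+\frac\rho2\|\cdot\|^2$ is convex. Each subgradient $\mathbf g$ at $\mathbf x$ then satisfies
$$h(\mathbf p)\ge h(\mathbf x)+\langle\mathbf g,\mathbf p-\mathbf x\rangle-\tfrac\rho2\|\mathbf p-\mathbf x\|^2 .$$
For a $1$-weakly convex $f$ and a compact convex set $\mathcal X$, we use the Moreau envelope
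$$\varphi(\mathbf x)=\min_{\mathbf p\in\mathcal X}\{f(\mathbf p)+\|\mathbf p-\mathbf x\|^2\}.$$
The minimizer $\hat{\mathbf x}$ is unique, and $\nabla\varphi(\mathbf x)=2(\mathbf x-\hat{\mathbf x})$ [9, Lemma 2.2]. Division by $\Delta=0$ gives $+\infty$.

### B. Distributed Subgradient with Random Quantization

The goal is to minimize $f=\frac1N\sum_if_i$ over a compact convex set $\mathcal X\subset\mathbb R^d$. The optimal value is $f^*$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $1$-weakly convex, and its subgradients on $\mathcal X$ have norm at most $1$.

Other constants reduce to these by rescaling.

**Assumption 2.** The matrix $\mathbf A=[a_{ij}]$ is symmetric and doubly stochastic. Its second largest singular value is at most $\sigma<1$.

Let $\Delta\in[0,1]$. The message $\mathbf q_{i,k}$ is obtained by replacing each coordinate $x$ of $\mathbf x_{i,k}$ with $\Delta\lfloor x/\Delta+U\rfloor$. The variables $U$ are independent and uniform on $[0,1)$. If $\Delta=0$, messages are exact. From a common point $\mathbf x_0\in\mathcal X$, GDSRQ performs
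$$\mathbf x_{i,k+1}=\mathcal P_{\mathcal X}\Big[(1-\beta_k)\mathbf x_{i,k}+\beta_k\sum_ja_{ij}\mathbf q_{j,k}-\alpha_k\mathbf g_{i,k}\Big],\qquad\mathbf g_{i,k}\in\partial f_i(\mathbf x_{i,k}).\tag{1}$$
The stepsizes $\alpha_k\ge0$ and $\beta_k\in[0,1]$ are deterministic and may depend on $T$ and $\Delta$.

Let $\mathscr F_k$ be the history, including the $\mathbf g_{i,k}$, just before the rounding at step $k$. Given $\mathscr F_k$, the coordinates of the errors $\mathbf e_{i,k}=\mathbf q_{i,k}-\mathbf x_{i,k}$ are independent and centered. Each ranges over an interval of length $\Delta$.

Agent $i$ outputs a convex combination $\mathbf z_i=\sum_{k\le T}\gamma_T^k\mathbf x_{i,k}$, and we write
$$\mathrm{Err}_T=\frac1N\sum_i\mathbb Ef(\mathbf z_i)-f^*.$$

**Definition 1.** For $\kappa\ge1$, a schedule is *$\kappa$-monotone* if $\alpha_{k+1}\le\alpha_k\le\kappa\beta_k$ for all $k$.

## III. Main Results and Convergence Analysis

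We treat convex global objectives first and general weakly convex objectives second. Section IV describes the main hard instance. All proofs are in the Appendix.

### A. Analysis of Convex Objective Functions

Put $\omega=1-\sigma$ and
$$Y_k^2=\frac1N\sum_i\|\mathbf x_{i,k}-\bar{\mathbf x}_k\|^2,\qquad r_k(\mathbf p)=\frac1N\sum_i\|\mathbf x_{i,k}-\mathbf p\|^2=\|\bar{\mathbf x}_k-\mathbf p\|^2+Y_k^2 .$$

**Lemma 1.** Under Assumptions 1 and 2, for every $\mathscr F_k$-measurable $\mathbf p\in\mathcal X$,
$$\mathbb E[r_{k+1}(\mathbf p)\mid\mathscr F_k]\le r_k(\mathbf p)-2\alpha_k\langle\bar{\mathbf g}_k,\bar{\mathbf x}_k-\mathbf p\rangle+2\alpha_kY_k+\alpha_k^2+d\Delta^2\beta_k^2,\tag{2}$$
$$\mathbb E[Y_{k+1}^2\mid\mathscr F_k]\le\big((1-\omega\beta_k)Y_k+\alpha_k\big)^2+d\Delta^2\beta_k^2,\tag{3}$$
$$\langle\bar{\mathbf g}_k,\bar{\mathbf x}_k-\mathbf p\rangle\ge f(\bar{\mathbf x}_k)-f(\mathbf p)-\tfrac12\|\bar{\mathbf x}_k-\mathbf p\|^2-2Y_k-\tfrac12Y_k^2.\tag{4}$$

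The rate in the next two theorems is
$$\mathcal R_T=\max\big\{T^{-1/3},\,(\Delta^2/T)^{1/7}\big\}.$$

**Theorem 1.** Suppose Assumptions 1 and 2 hold, $f$ is convex, and $\operatorname{diam}\mathcal X\le D$. Take
$$\beta_k=\min\{1,\varepsilon^4/\Delta^2\},\qquad\alpha_k=\varepsilon^2\beta_k\tag{5}$$
with $\varepsilon=\mathcal R_T$, and use uniform weights on $0\le k<T$. Then $\mathrm{Err}_T\le C\mathcal R_T$, where $C$ depends only on $D,d,\sigma$.

The schedule (5) is $1$-monotone. No monotone schedule has a better guarantee.

**Theorem 2.** There are absolute constants $c,C>0$ with the following property. Let $T\ge1$, $\Delta\in[0,1]$, $\kappa\ge1$, and let $N$ be a multiple of $4$. There is an instance on $[-1,1]^3$ with convex $f$ that satisfies Assumptions 1 and 2 with $\sigma=1/20$, for which the following holds. Take any $\kappa$-monotone schedule such that
$$\Delta=0\qquad\text{or}\qquad N\ge C\,T^{4/7}\Big(1+\sum_{k<T}\beta_k^2\Big).$$

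1. With probability at least $1/2$, every point $\mathbf z$ in the convex hull of $\{\mathbf x_{i,k}:i\le N,\ k\le T\}$ satisfies $f(\mathbf z)-f^*\ge c\mathcal R_T/\kappa$.
2. There is a second instance in the same class, with the same network and initial point, such that every output rule has expected error at least $c\mathcal R_T/\kappa$ on one of the two. An output rule is any $\mathcal X$-valued function of the iterates, the messages, and the local values and subgradients at the iterates.

The instances do not depend on the schedule, and $N\ge2CT^{11/7}$ covers all $\kappa$-monotone schedules. For a fixed square-summable sequence $\beta_k$, as in [1], order $T^{4/7}$ agents suffice. With $\Delta=2^{-b}$, additional bits improve the optimal guarantee up to $b=\frac23\log_2T$. Beyond that point they change it only by a constant factor.

Monotonicity cannot be removed from Theorem 2.

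**Proposition 1.** Under the hypotheses of Theorem 1, there are weights and a schedule with $\alpha_k\le\beta_k$ such that $\mathrm{Err}_T\le CT^{-1/6}$. The constant $C$ depends only on $D,d,\sigma$.

For small networks we consider the power laws of [1, Proposition 2] with $\alpha_k/\beta_k\to0$, and also allow $\lambda_\beta=1/2$:
$$\alpha_k=\frac{\alpha_0}{(k+1)^{\lambda_\alpha}},\quad\beta_k=\frac{\beta_0}{(k+1)^{\lambda_\beta}},\qquad\tfrac12\le\lambda_\beta<\lambda_\alpha\le1,\quad\lambda_\alpha<2\lambda_\beta.\tag{6}$$

**Theorem 3.** Let $N=2$ and $a_{ij}=1/2$. Fix $\Delta\in(0,1]$ and a schedule (6) with $\alpha_0>0$ and $\beta_0\in(0,1]$. There are $c,c'>0$, depending on these data but not on $T$, such that for every $T$ some instance on $[-1,1]^2$ has the following properties. Assumption 1 holds and $f$ is convex. With probability at least $c$, every convex combination $\mathbf z$ of the iterates up to time $T$ satisfies
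$$f(\mathbf z)-f^*\ \ge\ c\max\Big\{T^{-(\lambda_\alpha-\lambda_\beta)/2},\ \frac1{\sum_{k<T}\alpha_k}\Big\}\ \ge\ c'\,T^{-1/6}.$$

For the exponents $(3/4,1/2)$ of [2], this bound has order $T^{-1/8}$. The second term in the maximum already arises for linear $f_i$. Neither term appears in [1, Proposition 2], so the exponent $2/5$ given there is not a uniform guarantee.

### B. Weakly-Convex Case

We now drop convexity of $f$, and replace the diameter bound by $f(\mathbf x_0)-f^*\le1$. Put
$$\mathcal S_T=\max\big\{T^{-1/2},\,(\Delta^2/T)^{1/4}\big\}.$$

**Theorem 4.**

1. Suppose Assumptions 1 and 2 hold and $f(\mathbf x_0)-f^*\le1$. Then (5) with $\varepsilon=\mathcal S_T^{1/2}$ gives $\frac1T\sum_{k<T}\mathbb E\|\nabla\varphi(\bar{\mathbf x}_k)\|^2\le C\mathcal S_T$, where $C$ depends only on $d,\sigma$.
2. For $T,\Delta,\kappa,N$ as in Theorem 2, there is such an instance on a box in $\mathbb R^3$, with $\sigma=1/20$ and convex $f$, for which the following holds. For every schedule allowed in Theorem 2, with probability at least $1/2$,
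$$\min_{k\le T}\|\nabla\varphi(\bar{\mathbf x}_k)\|^2\ge c\,\mathcal S_T/\kappa^2,$$
where $c>0$ is absolute.

## IV. The Hard Instance

### A. The Network

Split $N=4n$ agents into groups $\mathcal V_1,\dots,\mathcal V_4$ of size $n$. Let $\mathbf J_m$ be the $m\times m$ matrix with all entries $1/m$, and set
$$\mathbf A=(1-\vartheta)\mathbf J_N+\vartheta\operatorname{diag}(\mathbf J_n,\mathbf J_n,\mathbf J_n,\mathbf I_n),\qquad\vartheta=1/20.$$
Its eigenvalues lie in $\{1,\vartheta,0\}$, and $1$ is simple. The first three groups receive only averages of many rounding errors. Each agent in $\mathcal V_4$ also keeps a fixed share of its own error.

### B. The Local Functions

Write a point of $\mathbb R^3$ as $(u,y,w+\Delta/2)$, so that $w=0$ is the midpoint of a quantization cell. The initial point is $u=y=w=0$. Fix three auxiliary functions:

- $H$ has $H(0)=0$ and $H'(t)=\max\{-1,\min\{1,t\}\}$.
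- $\psi\in C^2$ is nondecreasing, equals $0$ on $(-\infty,-1]$, and equals $1$ on $[1,\infty)$.
- $\chi\in C^2$ takes values in $[0,1]$, equals $1$ on $[-\frac12,\frac12]$, and vanishes outside $(-1,1)$.

Set
$$m_2=2000,\qquad m_0=4(2+m_2),\qquad m_1=1+m_2+3m_0,\qquad G=1+4m_1.$$
For small $\varepsilon>0$ let $\delta=M\varepsilon^2$ and $R=400\delta$, where $M$ is a large absolute constant. Define $\Gamma$ by $\Gamma(0)=0$ and $\Gamma'(u)=\min\{\varepsilon,(2\varepsilon-|u|)_+\}$. The agents of $\mathcal V_g$ hold $F_g$, where
$$\begin{aligned}
F_1&=\varepsilon u-4m_1\Gamma(u)\psi(y/\delta)+\delta H(y/\delta)-3y,\\
F_2&=\varepsilon u+4m_1\Gamma(u)\psi(y/\delta)+\delta H(y/\delta)+3y,\\
F_3&=\varepsilon u-4m_2\Gamma(u)\chi(w/R)+8RH(w/R),\\
F_4&=\varepsilon u+4m_2\Gamma(u)\chi(w/R)+RH(w/R).
\end{aligned}$$
Their average is the convex function
$$F=\varepsilon u+\tfrac12\delta H(y/\delta)+\tfrac94RH(w/R).\tag{7}$$

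**Lemma 2.** If $M$ is large enough and $G\varepsilon\le1$, each $F_g$ is $C^1$ and $G$-weakly convex, with $\|\nabla F_g\|\le9$ and $|\partial_uF_g|\le G\varepsilon$. Moreover:

- (a) $\partial_yF_1+3$ and $\partial_yF_2-3$ lie in $[-1,1]$, and equal $\operatorname{sign}y$ when $|y|\ge\delta$.
- (b) $|\partial_wF_4|\le1$ and $|\partial_wF_3|\le8$, and $\operatorname{sign}(w)\,\partial_wF_3\ge2$ when $|w|\ge R/4$.

To make progress, the agents must decrease $u$. The $\Gamma$ terms oppose this unless they cancel. If $\alpha/\beta\gtrsim\delta$, the terms $\pm3y$ pull $\mathcal V_1$ and $\mathcal V_2$ apart, and the first pair does not cancel. If $\Delta\sqrt\beta\gtrsim\delta$, rounding noise moves part of $\mathcal V_4$ out of the window $|w|<R$, and the second pair does not cancel. Passing the barrier therefore requires $\alpha\lesssim\min\{\delta,\delta^3/\Delta^2\}$. The next proposition proves this for time-varying stepsizes.

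**Proposition 2.** There are absolute constants $c_0\in(0,1/G]$ and $\varepsilon_0,C_0>0$ such that the following holds. Let $\varepsilon\le\varepsilon_0$ and $\alpha_{k+1}\le\alpha_k\le c_0\beta_k/2$. Suppose that $\Delta=0$ or
$$n\ge C_0\Big(\Delta^2\varepsilon^{-4}\sum_{k<T}\beta_k^2+\ln4T\Big).$$
Run (1) on $F_1,\dots,F_4$ without projection. With probability at least $1/2$, for all $i$ and all $k\le T$,
$$|y_{i,k}|,\ |w_{i,k}|\le\tfrac18,\qquad|u_{i,k}|\le\tfrac18+C_0T\min\{\varepsilon^3,\varepsilon^7/\Delta^2\}.$$

## Appendix

### A. Proof of Lemma 1

Stack the iterates, subgradients and errors as the rows of $\mathbf X,\mathbf G,\mathbf E$, and let $\mathbf W=(1-\beta_k)\mathbf I+\beta_k\mathbf A$. Before projection, the new state is $\mathbf{WX}-\alpha_k\mathbf G+\beta_k\mathbf{AE}$. The last term is conditionally centered, with mean squared Frobenius norm at most $Nd\Delta^2\beta_k^2$.

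The matrix $\mathbf W$ fixes constant vectors and has norm at most $1-\omega\beta_k$ on their orthogonal complement. Projection does not increase the distance to $\mathbf p$, so expanding the square gives (2). Projection also does not increase pairwise distances. Since $Y_k^2=\frac1{2N^2}\sum_{i,j}\|\mathbf x_{i,k}-\mathbf x_{j,k}\|^2$, centering the new state gives (3).

Assumption 1 gives
$$f_i(\mathbf p)\ge f_i(\bar{\mathbf x}_k)+\langle\mathbf g_{i,k},\mathbf p-\bar{\mathbf x}_k\rangle-2\|\mathbf x_{i,k}-\bar{\mathbf x}_k\|-\tfrac12\|\mathbf p-\mathbf x_{i,k}\|^2.$$
Averaging over $i$ proves (4). ∎

### B. Proof of Theorem 1 and Proposition 1

Let $\mathbf x^*$ be a minimizer. Apply (4) at $\mathbf p=\bar{\mathbf x}_k+t(\mathbf x^*-\bar{\mathbf x}_k)$ with $t\in(0,1]$. Convexity of $f$ and $Y_k\le D$ give
$$\langle\bar{\mathbf g}_k,\bar{\mathbf x}_k-\mathbf x^*\rangle\ge f(\bar{\mathbf x}_k)-f^*-tD^2/2-(2+D/2)Y_k/t .$$
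Choose $t=\sqrt{Y_k/D}$, or let $t\to0$ if $Y_k=0$. The loss is at most $C\sqrt{Y_k}$.

Substitute this into (2) with $\mathbf p=\mathbf x^*$ and sum over $k<T$. Use weights proportional to $\alpha_k$. Jensen's inequality and $\frac1N\sum_if(\mathbf x_{i,k})\le f(\bar{\mathbf x}_k)+Y_k$ yield
$$\mathrm{Err}_T\le\frac{D^2+\sum_k(\alpha_k^2+d\Delta^2\beta_k^2)}{2\sum_k\alpha_k}+C\max_{k<T:\,\alpha_k>0}(\mathbb EY_k^2)^{1/4}.\tag{8}$$

For the constant stepsizes (5), combine (3) with $((1-\omega\beta)Y+\alpha)^2\le(1-\omega\beta)Y^2+\alpha^2/(\omega\beta)$. Since $Y_0=0$,
$$\mathbb EY_k^2\le\frac{\alpha^2}{\omega^2\beta^2}+\frac{d\Delta^2\beta}{\omega}\le C\varepsilon^4,\qquad\alpha\le\varepsilon^2,\qquad\frac{\Delta^2\beta^2}{\alpha}\le\varepsilon^2.\tag{9}$$
For $\varepsilon=\mathcal R_T$ we have $\alpha T=T\min\{\varepsilon^2,\varepsilon^6/\Delta^2\}\ge1/\varepsilon$. Theorem 1 now follows from (8).

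For Proposition 1, let $h=\lfloor T^{1/3}\rfloor$. We may assume $h\ge1/\omega$, since otherwise $\mathrm{Err}_T\le D$ suffices. Run $h$ cycles, each consisting of:

- one step with $\alpha=\beta=h^{-1/2}$;
- steps indexed by $m=h,\dots,h^2-1$, with $\alpha=0$ and $\beta=1/(\omega(m+1))$.

This takes at most $T$ steps. Set both stepsizes to zero afterward.

Let $b_m$ be the value of $\mathbb EY^2$ before step $m$ of a cycle. By (3), $(m+1)^2b_{m+1}\le m^2b_m+d/\omega^2$. Hence each cycle starts with $\mathbb EY^2\le(D^2+d/\omega^2)/h^2$. Also $\sum\alpha_k=h^{1/2}$, $\sum\alpha_k^2=1$ and $\sum\beta_k^2\le1+\omega^{-2}$. Thus (8) is at most $Ch^{-1/2}$. ∎

### C. Proof of Lemma 2

We have $|\Gamma|\le2\varepsilon^2$, $0\le\Gamma'\le\varepsilon$, and $|\Gamma''|\le1$ almost everywhere. This gives the bound on $\partial_uF_g$. The gradients are Lipschitz, so it suffices to bound the Hessians almost everywhere.

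For $F_1$ and $F_2$ on $|y|<\delta$, and for $M$ large,
$$\partial_{uu}\ge-4m_1,\qquad|\partial_{uy}|\le\frac{4m_1\|\psi'\|_\infty\varepsilon}{\delta},\qquad\partial_{yy}\ge\frac1\delta-\frac{8m_1\|\psi''\|_\infty\varepsilon^2}{\delta^2}\ge\frac1{2\delta}.$$
Therefore $(\partial_{uy})^2/\partial_{yy}\le32m_1^2\|\psi'\|_\infty^2/M\le1$. Completing the square shows that the Hessian is at least $-G\mathbf I$. On $|y|>\delta$ only $\partial_{uu}$ can be nonzero, and it is at least $-4m_1$. The same computation with $(\chi,w,R)$ in place of $(\psi,y,\delta)$ applies to $F_3$ and $F_4$.

In particular, the derivatives in (a) and (b) are nondecreasing in $y$ and $w$, respectively. Their values on $|y|\ge\delta$, on $|w|\ge R$ and at $w=\pm R/4$ give (a) and (b). The bound $\|\nabla F_g\|\le9$ follows. ∎

### D. A Small-Ball Estimate

**Lemma 3.** Let $\mathbf Z_{s+1}=\mathbf Z_s+\mathbf d_s$, $j\le s<t$, be an adapted process in $\mathbb R^m$. Given $\mathscr F_s$, suppose the coordinates of $\mathbf d_s$ are independent and centered, each in an interval of deterministic length $\ell_s$. If $v=\sum_s\ell_s^2>0$, then
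$$\mathrm P\Big(\|\mathbf Z_t\|^2\le\frac{mv}{64}\ \text{ and }\ \sum_s\|\mathbf d_s\|^2\ge\frac{mv}{16}\Big)\le e^{-m/64}.$$

*Proof.* Put $\lambda_t=1/v$ and $\lambda_s=\lambda_{s+1}-\lambda_{s+1}^2\ell_s^2/2$. Then $1/(2v)\le\lambda_s\le1/v$. Hoeffding's lemma gives
$$\mathbb E\big[e^{-2\lambda_{s+1}\langle\mathbf Z_s,\mathbf d_s\rangle}\mid\mathscr F_s\big]\le e^{\lambda_{s+1}^2\ell_s^2\|\mathbf Z_s\|^2/2}.$$
Hence $\exp\big(-\lambda_s\|\mathbf Z_s\|^2+\sum_{j\le l<s}\lambda_{l+1}\|\mathbf d_l\|^2\big)$ is a supermartingale with initial value at most $1$. On the stated event its final value is at least $e^{-m/64+m/32}$. Apply Markov's inequality. ∎

### E. Proof of Proposition 2

With $M$ fixed by Lemma 2, we take $c_0$ and $\varepsilon_0$ small and then $C_0$ large. Agents within each of the first three groups have identical iterates, which we label $1,2,3$. Superscripts denote coordinates.

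**Step 1: Separating the noise.** Define
$$\tilde\beta_k=(1-\vartheta)\beta_k,\qquad\Pi_{j,k}=\prod_{s=j}^{k-1}(1-\tilde\beta_s),\qquad\eta_k=\sum_{s<k}\Pi_{s+1,k}\alpha_s .$$
We have $\sum_{s=j}^{k-1}\Pi_{s+1,k}\tilde\beta_s=1-\Pi_{j,k}$ and $\alpha_s\le c_0\tilde\beta_s$. With monotonicity, this gives
$$\alpha_k,\eta_k\le c_0,\qquad\alpha_k\le\alpha_{k-1}\le\eta_k\quad(k\ge1).\tag{10}$$

Let $\xi=\delta/(4m_1(1+\|\psi'\|_\infty))\le\delta/4$, and let $\bar{\mathbf e}_{g,s}$ be the average error in $\mathcal V_g$. Define the event
$$\mathcal E=\Big\{\Big\|\sum_{s<k}\beta_s\bar{\mathbf e}_{g,s}\Big\|_\infty\le\xi/2\ \text{ for all }g\text{ and all }k\le T\Big\}.$$
Doob's inequality for these twelve scalar martingales gives
$$\mathrm P(\mathcal E^c)\le\frac{12\Delta^2\sum_{k<T}\beta_k^2}{n\xi^2}\le\frac14.$$
On $\mathcal E$, the corresponding sums over any time interval are at most $\xi$. By summation by parts, this remains true after inserting the nondecreasing weights $\Pi_{s+1,k}\in[0,1]$.

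The update gives $\bar{\mathbf x}_{k+1}=\bar{\mathbf x}_k+\beta_k\bar{\mathbf e}_k-\alpha_k\bar{\mathbf g}_k$ and
$$\mathbf x_{i,k+1}-\bar{\mathbf x}_{k+1}=(1-\tilde\beta_k)(\mathbf x_{i,k}-\bar{\mathbf x}_k)+\vartheta\beta_k(\mathbf e'_{i,k}-\bar{\mathbf e}_k)-\alpha_k(\mathbf g_{i,k}-\bar{\mathbf g}_k).$$
Here $\mathbf e'_{i,k}$ equals $\mathbf e_{i,k}$ in $\mathcal V_4$, and equals the group average in the other groups.

Put $\tilde{\mathbf x}_k=\mathbf x_0-\sum_{s<k}\alpha_s\bar{\mathbf g}_s$. For $i\in\mathcal V_4$ put $\boldsymbol\zeta_{i,k}=\vartheta\sum_{s<k}\Pi_{s+1,k}\beta_s\mathbf e_{i,s}$, and for other $i$ put $\boldsymbol\zeta_{i,k}=0$. Then $\|\boldsymbol\zeta_{i,k}\|_\infty\le\Delta/19$, and on $\mathcal E$,
$$\Big\|\mathbf x_{i,k}-\tilde{\mathbf x}_k-\boldsymbol\zeta_{i,k}+\sum_{s<k}\Pi_{s+1,k}\alpha_s(\mathbf g_{i,s}-\bar{\mathbf g}_s)\Big\|_\infty\le2\xi .\tag{11}$$
All pathwise statements below are made on $\mathcal E$. Lemma 2 gives $|\bar g^w_k|\le9/4$, and (11) gives
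$$|u_{i,k}-\tilde u_k-\zeta^u_{i,k}|\le2Gc_0\varepsilon+2\xi\le\frac\varepsilon2,\qquad|w_{i,k}-\tilde w_k-\zeta^w_{i,k}|\le11\eta_k+\delta.\tag{12}$$

**Step 2: The coordinate $y$.** By Lemma 2(a), $|\bar g^y_k|\le1/2$, $g^y_{1,k}\le-2$ and $g^y_{2,k}\ge2$. Hence (11) gives
$$y_{1,k}\ge\tilde y_k+\tfrac32\eta_k-2\xi,\qquad y_{2,k}\le\tilde y_k-\tfrac32\eta_k+2\xi.\tag{13}$$
We claim that $|\tilde y_k|\le\delta+2\xi$. First, $\tilde y_0=\tilde y_1=0$. If $\tilde y$ increases at a step $k\ge1$, then $\bar g^y_k<0$, which forces $y_{1,k}<\delta$. By (13) and (10),
$$\tilde y_{k+1}\le\delta+2\xi-\tfrac32\eta_k+\tfrac12\alpha_k\le\delta+2\xi.$$
Decreases are symmetric, which proves the claim.

If $\eta_k\ge2\delta$, it follows that $y_{1,k}\ge\delta$ and $y_{2,k}\le-\delta$. At all times, $y_{1,k}-y_{2,k}\ge-4\xi$. Thus $P_k=m_1[\psi(y_{1,k}/\delta)-\psi(y_{2,k}/\delta)]$ satisfies
$$P_k\ge-1\ \text{ always},\qquad P_k=m_1\ \text{ if }\eta_k\ge2\delta.\tag{14}$$

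**Step 3: The mean of the coordinate $w$.** Suppose $|\tilde w_k|\ge101\delta+11\eta_k$. By (12), $w_{3,k}$ has the sign of $\tilde w_k$ and modulus at least $R/4$. By Lemma 2(b), $\tilde w$ then moves toward zero by an amount in $[\alpha_k/4,\,9\alpha_k/4]$. Every step has length at most $3c_0$, so
$$|\tilde w_k|\le101\delta+14c_0\quad\text{for all }k\le T.\tag{15}$$

Let $V_k=(|\tilde w_k|-140\delta)_+$. Always $V_{k+1}\le V_k+3\alpha_k$. Now suppose $k\ge1$ and $\eta_k<2\delta$. By (10) the step is shorter than $5\delta$. It points toward zero whenever $|\tilde w_k|>130\delta$. Therefore
$$V_{k+1}\le V_k,\qquad\text{and}\qquad V_{k+1}\le V_k-\alpha_k/4\ \text{ if }|\tilde w_k|>150\delta.\tag{16}$$

**Step 4: Rounding spreads out $\mathcal V_4$.** Put
$$\alpha_*=\min\{2\delta,\ 10^{12}\delta^3/\Delta^2\}.$$
Let $K$ be the smaller of $T$ and the first index with $\alpha_k<\alpha_*$. Let $k_0\ge1$ be the first index with $\sum_{s<k_0}\alpha_s\ge4\delta$. An index that does not exist is taken to be $\infty$.

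Call $t$ *critical* if $k_0\le t<K$ and $\eta_t<2\delta$. Critical times are deterministic. We prove that, outside a further event of probability at most $1/4$, every critical $t$ satisfies
$$|\tilde w_t|\le150\delta\quad\Longrightarrow\quad\#\{i\in\mathcal V_4:|w_{i,t}|\ge R\}\ge n/1000.\tag{17}$$

Fix a critical $t$. By (10), $\alpha_*\le\alpha_t<2\delta$. Hence $\alpha_*=10^{12}\delta^3/\Delta^2$ and $\Delta>7\cdot10^5\delta$. In particular, there are no critical times when $\Delta=0$.

We have $\Pi_{0,t}\le1/2$, since otherwise $\eta_t\ge\frac12\sum_{s<t}\alpha_s\ge2\delta$. Let $j<t$ be the largest index with $\Pi_{j,t}\le1/2$. Then $\Pi_{s+1,t}>1/2$ for $j\le s<t$. Also $\Pi_{j,t}\ge1/40$, because $1-\tilde\beta_j\ge\vartheta$. Using $\alpha_s\ge\alpha_*$ and $\eta_t\ge\Pi_{s,t}\eta_s$, we obtain
$$\sum_{s=j}^{t-1}\alpha_s\le4\delta,\qquad t-j\le\frac{4\delta}{\alpha_*},\qquad\eta_s\le80\delta\quad(j\le s\le t).\tag{18}$$

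Let $\ell_s=\vartheta\Delta\Pi_{s+1,t}\beta_s$ for $j\le s<t$. Their sum is at least $\vartheta\Delta(1-\Pi_{j,t})\ge\vartheta\Delta/2$. By Cauchy–Schwarz and (18),
$$v=\sum_s\ell_s^2\ge\frac{\vartheta^2\Delta^2\alpha_*}{16\delta}=\frac{10^{12}\delta^2}{6400},\qquad\text{so}\quad\frac{\sqrt v}8>1500\delta.$$

Let $\mathcal B_t$ be the event that both of the following hold:

- $|e^w_{i,s}|\ge\Delta/4$ for all $i\in\mathcal V_4$ and $j\le s<t$;
- at least $0.999n$ agents of $\mathcal V_4$ have $|\zeta^w_{i,t}|\le\sqrt v/8$.

For a fixed subset of $\mathcal V_4$, apply Lemma 3 with initial values $\Pi_{j,t}\zeta^w_{i,j}$ and increments $(\ell_s/\Delta)e^w_{i,s}$. The final values are $\zeta^w_{i,t}$. By the entropy bound for binomial sums, at most $e^{0.008n}$ subsets have size at least $0.999n$. Hence
$$\mathrm P(\mathcal B_t)\le e^{0.008n-0.999n/64}\le e^{-n/200}.$$
The union over critical $t$ has probability at most $1/4$ when $C_0\ge200$.

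It remains to show that a failure of (17) on $\mathcal E$ implies $\mathcal B_t$. Suppose $|\tilde w_t|\le150\delta$. By (18), $|\tilde w_s|\le162\delta$ for $j\le s\le t$. Then (12) gives
$$|w_{i,s}|\le162\delta+\Delta/19+881\delta\le\Delta/4.$$
These points lie in the middle half of a cell, so their rounding errors have modulus at least $\Delta/4$. Also, by (12), $|w_{i,t}|<R$ implies $|\zeta^w_{i,t}|\le573\delta\le\sqrt v/8$. So a failure of (17) gives both conditions of $\mathcal B_t$.

**Step 5: The barrier holds until time $K$.** Work on $\mathcal E$ and outside all the $\mathcal B_t$. This event has probability at least $1/2$. Put
$$\Psi_t=\tilde u_t-m_0\varepsilon V_t.$$
Suppose $k_0\le t<K$ and $|\tilde u_t|\le\varepsilon/2$. By (12), $\Gamma'=\varepsilon$ at the iterates of the first three groups. Since $0\le\Gamma'\le\varepsilon$ everywhere,
$$\tilde u_{t+1}-\tilde u_t\ge\alpha_t\varepsilon\,(-1+P_t+m_2Q_t),\qquad Q_t=\chi\Big(\frac{w_{3,t}}R\Big)-\frac1n\sum_{i\in\mathcal V_4}\chi\Big(\frac{w_{i,t}}R\Big)\ge-1.$$
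Using (14), (16) and (17), we bound $\Psi_{t+1}-\Psi_t$ from below in three cases.

- If $\eta_t\ge2\delta$, the bound is $\alpha_t\varepsilon(-1+m_1-m_2-3m_0)=0$.
- If $\eta_t<2\delta$ and $|\tilde w_t|\le150\delta$, then $|w_{3,t}|\le173\delta<R/2$, so $Q_t\ge1/1000$. The bound is $\alpha_t\varepsilon(-2+m_2/1000)=0$.
- If $\eta_t<2\delta$ and $|\tilde w_t|>150\delta$, the bound is $\alpha_t\varepsilon(-2-m_2+m_0/4)=0$.

Thus $\Psi$ does not decrease at such a step.

For $k\le k_0$ we have $|\tilde u_k|\le G\varepsilon(4\delta+c_0)\le\varepsilon/4$. Suppose $k\le K$ is the first index with $\tilde u_k<-\varepsilon/2$. Let $l<k$ be the last index with $\tilde u_l\ge-\varepsilon/4$. Then $l\ge k_0$, and $\Psi$ is nondecreasing from time $l+1$ to time $k$. By (15),
$$\tilde u_k\ge\Psi_k\ge\Psi_{l+1}\ge-\varepsilon\big[\tfrac14+Gc_0+m_0(101\delta+14c_0)\big]\ge-\varepsilon/2,$$
a contradiction. Hence $\tilde u_k\ge-\varepsilon/2$ for $k\le K$.

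**Step 6: Conclusion.** Each step from $K$ to $T$ moves $\tilde u$ by at most $G\varepsilon\alpha_*$. In the other direction, if $\tilde u_k\ge3\varepsilon$, then $\Gamma'$ vanishes in the first three groups and $\bar g^u_k\ge\varepsilon>0$. All steps have length at most $Gc_0\varepsilon\le\varepsilon$. Therefore
$$-\varepsilon/2-G\varepsilon\alpha_*T\le\tilde u_k\le4\varepsilon\qquad(k\le T).$$
Combine this with (11), (12), (15), $|\tilde y_k|\le2\delta$ and $\|\boldsymbol\zeta_{i,k}\|_\infty\le1/19$. Since $\alpha_*=O(\min\{\varepsilon^2,\varepsilon^6/\Delta^2\})$, the stated bounds follow. ∎

### F. Proof of Theorem 2

Let $\mu=c_0/(2\kappa)$ and $\varepsilon=c_1\mathcal R_T$, where $c_1\le\varepsilon_0$ is a small absolute constant. Give $\mathcal V_g$ the function $\mu F_g$. By Lemma 2 and (7), Assumption 1 holds and $f=\mu F$ is convex.

Running (1) on these functions is the same as running it on the $F_g$ with stepsizes $\mu\alpha_k\le c_0\beta_k/2$. Since $\Delta^2\varepsilon^{-4}\le c_1^{-4}T^{4/7}$, the hypothesis on $N$ implies that of Proposition 2.

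We have $T\min\{\varepsilon^3,\varepsilon^7/\Delta^2\}\le c_1^3$. Choose $c_1$ so that $C_0c_1^3\le1/8$. With probability at least $1/2$, all unprojected iterates then lie in $[-1,1]^3$ and have $|u|\le1/4$. On this event, the projected run with the same variables $U$ is identical. Since $f^*=-\mu\varepsilon$ and $f\ge\mu\varepsilon u$, every point of the convex hull has error at least $3\mu\varepsilon/4$. This proves part 1.

For part 2, add the convex function $2\mu\varepsilon(-\frac12-u)_+$ to every local function. Assumption 1 still holds, and the two runs coincide on the event above. At any point of $\mathcal X$, the errors for the two instances sum to at least
$$\mu\varepsilon\big(u+1+|u+\tfrac12|\big)\ge\mu\varepsilon/2.$$
So one of the two expected errors is at least $\mu\varepsilon/8$. ∎

### G. Proof of Theorem 3

Both constructions use the fact that rounding never moves a number across the grid point $0$. Constants may depend on $\Delta$ and the schedule, but not on $T$.

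**The second term.** Take $f_1=f_2=su$ with $s=\min\{1,1/(4\sum_{k<T}\alpha_k)\}$, and start at the origin. The two agents then coincide. Rounding preserves the conditional mean of $(-u)_+$, and projection does not increase this convex function. Hence
$$(-u_k)_++s\sum_{k\le t<T}\alpha_t$$
is a nonnegative supermartingale with initial value at most $1/4$. With probability at least $1/2$, all $u_k\ge-1/2$, and the error is at least $s/2$.

**The first term.** Put $\lambda=\lambda_\alpha-\lambda_\beta$. Choose $\nu\in(0,1)$ with
$$\nu\lambda<\min\{2\lambda_\beta-\lambda_\alpha,\ 1-\lambda_\beta\}.$$
Start at $(u,y)=(\Delta,0)$ and let
$$f_{1,2}=\mu\Big[\varepsilon u\mp2\Gamma(u)\big(2\psi(y/\delta)-1\big)+\delta H(y/\delta)\mp3y+\frac{|y|^{1+\nu}}{1+\nu}\Big].$$
The average is convex, with $f^*=-\mu\varepsilon$. The computation in Lemma 2 gives Assumption 1 for small $\mu$ and $\varepsilon$. Absorb $\mu$ into $\alpha_k$, and choose it so that $\alpha_k/\beta_k\le\Delta/10$.

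Let $\eta_0=0$ and $\eta_{k+1}=(1-\beta_k)\eta_k+\alpha_k$, so that $\eta_k\le\Delta/10$. The ratio $\varrho_k=\eta_k\beta_k/\alpha_k$ satisfies
$$\varrho_{k+1}=(1+O(1/k))\big((1-\beta_k)\varrho_k+\beta_k\big).$$
Since $1/k=o(\beta_k)$, it tends to $1$. Hence there is $s_0>0$ such that $s_k=s_0(k+1)^{-\lambda}$ satisfies $s_k\le\eta_k\le Cs_k$ for $k\ge1$. Choose $\varepsilon=cT^{-\lambda/2}$, with $c$ small enough that $G\varepsilon\le1$ and $\delta=M\varepsilon^2\le s_T/2$.

Write $y_{1,k}=\bar y_k+D_k$ and $y_{2,k}=\bar y_k-D_k$. The first step gives $\bar y_1=0$, $D_1\in[3\alpha_0,4\alpha_0]$ and $u_{i,1}\ge0$. Let $\tau$ be the first $k\ge1$ with $|\bar y_k|>s_k/2$. For $1\le k<\tau$ with $k\le T$, induction gives
$$\eta_k\le D_k\le4\eta_k,\qquad\delta\le y_{1,k}\le\Delta/2,\qquad-\Delta/2\le y_{2,k}\le-\delta.$$
Indeed, the first bound and $|\bar y_k|\le s_k/2$ imply the other two. The projection in $y$ is then inactive, and
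$$\begin{aligned}
D_{k+1}&=(1-\beta_k)D_k+\alpha_k\big(2-\tfrac12(|y_{1,k}|^\nu+|y_{2,k}|^\nu)\big),\\
\bar y_{k+1}&=\bar y_k+\beta_k\bar e^y_k-\tfrac12\alpha_k\big((D_k+\bar y_k)^\nu-(D_k-\bar y_k)^\nu\big).
\end{aligned}\tag{19}$$

At these times, each agent has $u$-derivative $\varepsilon-2\Gamma'(u)$. This is negative on $[0,\varepsilon]$ and at most $\varepsilon$ everywhere. Nonnegative coordinates produce nonnegative messages, and $\alpha_k+\beta_k\le1$ for $k\ge1$. Hence $u_{i,k}\ge0$ is preserved. On $\{\tau>T\}$, every convex combination of the iterates therefore has error at least $\mu\varepsilon$.

It remains to bound $\mathrm P(\tau>T)$ from below. Fix a large $k_1$. With probability at least $4^{-k_1}$, all $y$-messages before time $\min\{k_1,T\}$ equal $0$. In that case $\bar y$ stays at $0$ up to that time. This suffices if $T\le k_1$. Otherwise, condition on this event.

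Suppose $k\ge k_1$, $k<\min\{\tau,T\}$ and $s_k/8<\bar y_k\le s_k/2$. The restoring drift in (19) is at least $c\alpha_ks_k^\nu$. Also $s_k-s_{k+1}=o(\alpha_ks_k^\nu)$, because $\nu\lambda<1-\lambda_\beta$. So for large $k_1$, the process $Z_k=\bar y_k-s_k/2$ has drift at most $-c\alpha_ks_k^\nu/2$.

Its noise is bounded by $\beta_k$. The conditional variance is at most $C\beta_k^2s_k\le C'\alpha_k\beta_k$, since rounding $y$ has variance at most $\Delta|y|$. Put $\theta_j=c_2s_j^\nu/\beta_j$, which increases with $j$. For small $c_2$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ shows that $e^{\theta_jZ_k}$, $k\ge j$, is a supermartingale while $\bar y$ stays in this band.

The steps of $\bar y$ are $O(\beta_k)=o(s_k)$. Thus an excursion that enters the band from below at time $j>k_1$ starts with $Z_j\le-s_j/4$. By the maximal inequality, it leaves through the upper edge by time $T$ with probability at most
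$$e^{-\theta_js_j/4}\le\exp\big(-c\,j^{\,2\lambda_\beta-\lambda_\alpha-\nu\lambda}\big).$$
Negative excursions are symmetric. For large $k_1$, the sum over $j>k_1$ and both signs is at most $1/2$. Hence $\mathrm P(\tau>T)\ge4^{-k_1}/2$.

For each $T$, use the construction with the larger bound. The last inequality of the theorem follows from
$$\min\{1-\lambda_\alpha,\lambda/2\}\le(1-\lambda_\beta)/3\le1/6$$
when $\lambda_\alpha<1$, and from $\sum_{k<T}\alpha_k=O(\ln2T)$ when $\lambda_\alpha=1$. ∎

### H. Proof of Theorem 4

Let $\Phi_k=\varphi(\bar{\mathbf x}_k)+Y_k^2=\min_{\mathbf p\in\mathcal X}\{f(\mathbf p)+r_k(\mathbf p)\}$. Its minimizer $\mathbf p$ satisfies
$$f(\bar{\mathbf x}_k)-f(\mathbf p)\ge\|\bar{\mathbf x}_k-\mathbf p\|^2=\tfrac14\|\nabla\varphi(\bar{\mathbf x}_k)\|^2.$$
Applying (2) and (4) at this point gives
$$\mathbb E[\Phi_{k+1}\mid\mathscr F_k]\le\Phi_k-\tfrac\alpha4\|\nabla\varphi(\bar{\mathbf x}_k)\|^2+\alpha(6Y_k+Y_k^2)+\alpha^2+d\Delta^2\beta^2.$$
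Sum over $k<T$, and use (9), $\Phi_0\le f(\mathbf x_0)$ and $\Phi_T\ge f^*$. The average in part 1 is at most $4/(\alpha T)+C\varepsilon^2$. For $\varepsilon=\mathcal S_T^{1/2}$ we have $\alpha T\ge\varepsilon^{-2}$, which proves part 1.

For part 2, use the functions $\mu F_g$ of Appendix F with $\varepsilon=c_1\mathcal S_T^{1/2}$ and
$$\mathcal X=[-1/\varepsilon,1/\varepsilon]\times[-1,1]^2.$$
Then $f(\mathbf x_0)-f^*=\mu\le1$. Proposition 2 applies because $\Delta^2\varepsilon^{-4}\le c_1^{-4}T^{1/2}$. Also $T\min\{\varepsilon^3,\varepsilon^7/\Delta^2\}\le c_1^4/\varepsilon$. So for small $c_1$, with probability at least $1/2$, projection is never active and all iterates have $|u|\le1/(2\varepsilon)$.

Both $f$ and $\mathcal X$ are separable. At such a point, the proximal map therefore decreases $u$ by exactly $\mu\varepsilon/2$. Thus $\|\nabla\varphi(\bar{\mathbf x}_k)\|\ge\mu\varepsilon$ for every $k\le T$. ∎
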